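# NONNEGATIVE DEBLURRING WITH A FIXED SYMMETRIC KERNEL: A COMPLEXITY DICHOTOMY FOR SIMPLE SPECTRAL ZEROS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative least-squares deblurring of a square image with zero boundary values is studied for a fixed kernel. The kernel is rational, finitely supported and symmetric in both axes, and its transfer function has nonzero gradient at its zeros. If the zero set is empty or consists of straight lines, the problem can be solved to inverse-polynomial accuracy in polylogarithmic parallel time. In every other case the observed image alone can encode any bounded linear program to inverse-polynomial accuracy, and the problem is P-hard. For such a blur, unless P = NC, no Newton-like method with parallelizable iterations has a polylogarithmic worst-case iteration count, even if its KKT systems are solved exactly. The five-point average is an example. A separate argument gives the same hardness for square mean filters of odd width at least three.

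## 1. Introduction

Restoring a blurred image whose intensities cannot be negative leads to the Nonnegative Least-Squares (NNLS) problem

$$\min_{x\ge 0}\ q(x)=\tfrac12\|Ax-b\|^2+\mu\|x\|^2, \tag{1.1}$$

see [8]. Here $x$ is a function on $Q_N=\{-N,\dots,N\}^2$, extended by zero, so there are $n=(2N+1)^2$ unknowns. The product $Ax=h*x$ is the full convolution with a kernel $h$, and the regularization parameter $\mu\ge0$ may vanish. The kernel describes the instrument and is fixed. Only $N$, $\mu$ and $b$ vary.

Bellavia, Gondzio and Morini [2] solve NNLS problems by a regularized Newton-like method. They precondition its KKT systems with spectral bounds that do not deteriorate with the interior-point scaling. Such bounds control the cost of one outer iteration, but leave open how many outer iterations are needed. That number is small in most of their tests and large in a few.

For general matrices no polylogarithmic bound is expected, because linear programming is P-hard [6]. However, the first application named in [2] is image processing, and the entries of a fixed convolution leave no room to store a general problem. We ask for which blurs a method with perfect linear algebra could finish in polylogarithmically many iterations on every image.

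Let $a(\xi)=\sum_v h(v)e^{-iv\cdot\xi}$ be the transfer function and $Z$ its zero set in the torus $\mathbb T^2$. We make two assumptions.

**(A1)** The kernel $h:\mathbb Z^2\to\mathbb Q$ has finite support and $h(v_1,v_2)=h(-v_1,v_2)=h(v_1,-v_2)$. Thus $a$ is real and even in each variable.

**(A2)** The zeros are simple, that is, $\nabla a\ne0$ on $Z$.

We call $Z$ *straight* if it is a finite, possibly empty, union of lines parallel to one coordinate axis, and *curved* otherwise. Under (A1) and (A2) we prove the following dichotomy.

- If $Z$ is straight, (1.1) can be solved to inverse-polynomial accuracy in NC (Theorem 2.2).
- If $Z$ is curved, any bounded linear program can be encoded in $b$, and an approximate solution is read from single pixels of the restored image (Theorem 5.1). Solving (1.1) with $\|b\|\le1$ to accuracy $n^{-4}$ is P-hard (Theorem 5.2).

Hardness holds although $A$ has full column rank and condition number $O(\sqrt n)$.

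The dichotomy covers almost all symmetric kernels on a given square support of size at least $3\times3$. Once the other entries are fixed, (A2) fails for only finitely many values of $h(0)$. Moreover, a nonempty straight zero set requires several univariate polynomials to share a root. Hence, outside a proper algebraic set of kernels, the problem is P-hard as soon as $a$ has a zero. An example is the five-point average, $a=(1+2\cos\xi_1+2\cos\xi_2)/5$.

The closest earlier result known to us is due to De Loera and Onn [4], who encode every rational polytope in the margins of a three-way table. Other universality results concern two-commodity flows [10], structured linear systems [5, 11] and Maxwell's equations [1]. We know of no previous one for (1.1) with a fixed kernel.

Our proof uses the active set as an optical device. Pixels forced to zero act as absorbing walls and as mirrors for the waves annihilated by the blur. Computing with mirrors is an idea from ray tracing [12], and the propagation estimates adapt standard tools for operators of real principal type [9] to the lattice. A theorem of Goldwasser, Kalai and Rothblum [7] supplies P-hard linear programs that tolerate inverse-polynomial errors.

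The hardness results concern worst-case data and parallel time. The reduction has a large polynomial overhead and gives no lower bound on sequential time.

Section 2 bounds the conditioning and treats straight zero sets. Section 3 constructs the active set, and Section 4 analyses the vectors that vanish on it. Section 5 proves the hardness results and extends them to mean filters, which violate (A2).

**1.1. Notations.** The 2-norm is written $\|\cdot\|$. Positive constants $c,C$ depend only on $h$ and may change from line to line. We set $\hat u(\xi)=\sum_v u(v)e^{-iv\cdot\xi}$, and integrals over tori use normalized measure. NC denotes uniform polylogarithmic parallel time with polynomially many processors. A task is *P-hard* if every language in P can be decided by an NC computation with one call to it. Nonsingular rational linear systems can be solved in NC [3].

## 2. The deblurring problem

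We denote by DEBLUR($h$) the following task. The input consists of integers $N$ and $1/\varepsilon$ in unary, a rational $\mu\in[0,1]$, and a rational vector $b$ with $\|b\|\le1$. The output is a vector $x\ge0$ with $q(x)\le q^*+\varepsilon$, where $q^*$ is the optimal value of (1.1). The projected gradient method performs this task in polynomial time.

**Lemma 2.1.** *Assume (A1) and (A2). Every $u$ supported on $Q_N$ satisfies*

$$\|u\|\le CN\|Au\|,\qquad \int|\hat u|\le C\sqrt N\,\|Au\|. \tag{2.1}$$

*Proof.* By (A2), $a^2+\|\nabla a\|^2\ge c$. The support of $u$ gives $\|\nabla\hat u\|_{L^2}\le CN\|u\|$. Integrating by parts,

$$\int\|\nabla a\|^2|\hat u|^2=-\int a\,\operatorname{div}\big(|\hat u|^2\nabla a\big)\le CN\|Au\|\,\|u\|.$$

Since also $\int a^2|\hat u|^2\le C\|Au\|\|u\|$, the first bound follows.

By (A2), the set $\{|a|\le t\}$ has measure at most $Ct$. Therefore $\int(a^2+N^{-2})^{-1}\le CN$. The Cauchy–Schwarz inequality gives $(\int|\hat u|)^2\le CN(\|Au\|^2+N^{-2}\|u\|^2)$, which proves the second bound. □

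When $Z\neq\emptyset$, compactness and (A2) also give

$$c\operatorname{dist}(\xi,Z)\le|a(\xi)|\le C\operatorname{dist}(\xi,Z). \tag{2.2}$$

**Theorem 2.2.** *Assume (A1) and (A2). If $Z$ is straight, then* DEBLUR($h$) *can be solved in NC.*

*Proof.* After exchanging the axes if necessary, $Z=\Xi\times\mathbb T$ with $\Xi$ finite. Then $|a(\xi)|$ and $|a(\xi_1,0)|$ are within constant factors of each other. This follows from (2.2), or from compactness if $Z=\emptyset$.

Let $A_0$ be the full convolution with transfer function $a(\xi_1,0)$. For a suitable rational $C$, the matrix $M=CA_0^TA_0+2\mu I$ satisfies

$$\kappa^{-1}M\preceq\nabla^2q\preceq M$$

with a constant $\kappa\ge1$. It has one diagonal block for each image row, and each block has constant bandwidth.

Start from $x=0$ and repeatedly minimize the model

$$q(x)+\nabla q(x)^T(y-x)+\tfrac12(y-x)^TM(y-x)$$

over $y\ge0$, with error at most $\varepsilon/(2\kappa)$. The model majorizes $q$. If $x^*$ solves (1.1), its value at $y=x+(x^*-x)/\kappa$ is at most $q(x)-(q(x)-q^*)/\kappa$. Thus $O(\log(2/\varepsilon))$ steps suffice.

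All iterates and exact model minimizers satisfy $q\le1$, so by (2.1) their entries lie in $[0,CN]$. We may therefore restrict the entries of $y$ to a grid in this interval with polynomially many values in $N/\varepsilon$. On each row the restricted problem is a shortest path problem in a layered graph, whose nodes record a bounded number of consecutive entries. This graph has polynomial size, and repeated min-plus squaring finds a shortest path in NC. □

## 3. Waves, mirrors and walls

In this section and the next we assume (A1), (A2) and that $Z$ is curved. A wave with frequency $\xi\in Z$ travels parallel to $\nabla a(\xi)$. Where $\nabla a\neq0$, we describe this direction by the slope $\sigma=\partial_1a/\partial_2a\in\mathbb R\cup\{\infty\}$. By symmetry,

$$\sigma(\xi_1,-\xi_2)=-\sigma(\xi_1,\xi_2). \tag{3.1}$$

**Lemma 3.1.** *There are an open interval $I\subset(0,\infty)$, a nonempty finite union $J\subset\mathbb T$ of disjoint open arcs, an analytic map $\omega:J\to\mathbb T$ and a finite set $\mathcal E\subset\mathbb T$ with the following properties.*

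*i) For $\tau\in J$ we have $(\tau,\omega(\tau))\in Z$, and $-\omega'$ maps each arc of $J$ diffeomorphically onto $I$.*

*ii) If $\xi\in Z$ and $\sigma(\xi)\in I$, then $\xi_1\in J$, $\sigma(\xi)=-\omega'(\xi_1)$ and $\xi_2-\omega(\xi_1)\in\mathcal E$.*

*iii) The number $e^{i\eta}$ is algebraic for every $\eta\in\mathcal E$.*

*Proof.* The set $Z$ is a compact analytic curve. Suppose that $\sigma$ is constant on each component. The components are then disjoint closed lines on the torus, hence parallel. By (3.1) they are parallel to an axis, contrary to assumption.

So $\sigma|_Z$ takes an open set of values, and by (3.1) an open set of positive values. It has finitely many critical values. Over a small interval $I$ of attained positive regular values, its inverse consists of finitely many analytic branches $I\to Z$. Their first coordinates have nonzero derivative, since $\partial_2a\ne0$ there.

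Any two of these first coordinates either coincide or agree only on a discrete set. After shrinking $I$ around a suitable point, each is injective, and any two coincide or have disjoint images. Keep one branch from each coinciding group. The retained branches form the graph of a map $\omega$, and implicit differentiation gives $\omega'=-\sigma$.

Another branch of the same group is a graph over the same arc with the same derivative. It therefore differs from $\omega$ by a constant $\eta$. These constants and $0$ form $\mathcal E$. This proves i) and ii).

For iii), regard $a$ as a Laurent polynomial in $(X,Y)=(e^{i\xi_1},e^{i\xi_2})$. Its irreducible factors can be taken with algebraic coefficients. Let $G$ and $G'$ be factors vanishing on the retained and on the shifted branch. Then $G(X,Y)$ and $G'(X,e^{i\eta}Y)$ share infinitely many zeros, so they agree up to a scalar times a monomial. The branch is not vertical, so $G'$ has two monomials of different degree in $Y$. Comparing their coefficients shows that a nonzero power of $e^{i\eta}$ is algebraic. □

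Fix two slopes $\sigma_1\in I\cap\mathbb Q$ and $\sigma_2\in I\cap\sqrt2\,\mathbb Q$. Let $s$ be an integer, always assumed larger than a constant depending on $h$. If $r_1,r_2$ are integers of modulus at most $2s$, not both zero, then

$$|r_1\sigma_1+r_2\sigma_2|\ge c/s. \tag{3.2}$$

Indeed, $(r_1\sigma_1)^2-(r_2\sigma_2)^2$ is a nonzero rational with bounded denominator.

We choose $\theta$ and integers $R,N$ such that

$$\theta=s^{-3},\qquad s^{10}\le R\le s^C,\qquad \max_{\eta\in\mathcal E}|e^{iR\eta}-1|\le s^{-6},\qquad N=R^{10}. \tag{3.3}$$

Dirichlet's simultaneous approximation theorem provides such an $R$ among the multiples of $s^{10}$, even with half the stated tolerance. By Lemma 3.1 iii), it can be found in NC by testing all candidates numerically.

A quantity is *negligible* if it is at most $C_LR^{-L}$ in modulus for every $L$, with $C_L$ depending only on $h$ and $L$. Multiplication by a fixed power of $N$ preserves this property.

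We now describe the active set. For $j=1,\dots,s$, the *terminal* $p_j$ is the pixel $(0,2jR)$. It carries four *beams* $(j,k,d)$, with $k\in\{1,2\}$ and $d=\pm1$. The axis of the beam $(j,k,d)$ is the line $v_1=d\sigma_k(v_2-2jR)$.

A *link* is a triple $(j,l,k)$ with $j\ne l$. For real amplitudes $f$ assigned to the beams, it stands for the equation

$$f(j,k,+1)+f(l,k,-1)=0. \tag{3.4}$$

The *mirror* of this link is a horizontal segment of pixels centred where the two axes cross:

$$\{v:\ v_2=(j+l)R,\ \ |v_1-\sigma_k(l-j)R|\le80\,\theta sR\}. \tag{3.5}$$

The *wall* consists of the pixels $v\in Q_N$ with $\|v\|\ge R^2$ that lie outside the union of cones

$$\mathcal K=\bigcup_{k,d}\{v\in\mathbb R^2:\ |v_1-d\sigma_kv_2|\le8\theta|v_2|\}.$$

Given a set of links, let $\mathcal P$ be the union of their mirrors and the wall. Terminals and mirrors lie in $\|v\|\le CsR<R^2$. No mirror meets the column $v_1=0$, so no terminal belongs to $\mathcal P$.

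We shall use the nonstationary phase estimate [9, Section 7.7] in the following form. Let $0<\nu\le1$, and let $\chi$ be a smooth function on a torus whose derivatives of each order $r\ge0$ are $O(\nu^{-r})$. On its support, suppose that $\|\nabla\Phi\|\ge\lambda$ and that the derivatives of $\Phi$ of each order $r\ge2$ are $O(\lambda/\nu)$. Then, for every $L$,

$$\Big|\int\chi e^{i\Phi}\Big|\le C_L(\lambda\nu)^{-L}. \tag{3.6}$$

This follows from $L$ integrations by parts, because the derivatives of order $r$ of $\nabla\Phi/\|\nabla\Phi\|^2$ are $O(\lambda^{-1}\nu^{-r})$. The real phase $\Phi$ need only be defined modulo $2\pi$.

Fix a smooth $\rho:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. For $\theta\le\nu\le20\theta$ define

$$\rho_{k,\nu}(\tau)=\rho\Big(\frac{-\omega'(\tau)-\sigma_k}{\nu}\Big),\qquad W_{k,\nu}(v)=\int\rho_{k,\nu}(\tau)\,e^{i(v_1\tau+v_2\omega(\tau))}\,d\tau,$$

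with $\rho_{k,\nu}=0$ outside $J$. The cutoffs are supported in a fixed compact subset of $J$. By Lemma 3.1 i), $h*W_{k,\nu}=0$.

Let $\Delta=|v_1-\sigma_kv_2|>0$. If $\Delta\ge4\nu|v_2|$, the derivative of the phase has modulus at least $\Delta/2$ on the support. Hence (3.6) gives

$$|W_{k,\nu}(v)|\le C_L(\nu\Delta)^{-L}\qquad\text{whenever }\Delta\ge4\nu|v_2|. \tag{3.7}$$

Note that $W_{k,\theta}(0)=\int\rho_{k,\theta}\ge c\theta$. To each beam we attach the real wave

$$w_{j,k,d}(v)=\operatorname{Re}W_{k,\theta}\big(v_1,\ d(v_2-2jR)\big)\big/W_{k,\theta}(0).$$

By (A1) and Parseval's identity,

$$h*w_{j,k,d}=0,\qquad w_{j,k,d}(p_j)=1,\qquad |w_{j,k,d}|\le1,\qquad \sum_{v_1}w_{j,k,d}(v)^2\le C/\theta. \tag{3.8}$$

**Lemma 3.2.** *The wave of a beam is negligible on the wall, at every terminal other than its own, and on the mirror of every link that does not involve this beam.*

*Proof.* Consider the beam $(t,k',d)$. Let $\Delta$ be the horizontal distance from a pixel $v$ to its axis.

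The centre of the mirror (3.5) is at horizontal distance

$$R\,|\sigma_k(l-j)-d\sigma_{k'}(j+l-2t)|$$

from this axis. For $k'=k$ the distance is $2R\sigma_k|t-j|$ if $d=1$, and $2R\sigma_k|l-t|$ if $d=-1$. It thus vanishes only for the two beams of the link. For $k'\ne k$ it is at least $cR/s$, by (3.2) and $l\ne j$.

The half-length of a mirror is $80R/s^2$. So $\Delta\ge cR/s$ on every mirror not involving the beam, and the same holds at the other terminals. At these pixels $4\theta|v_2-2tR|\le8R/s^2\le\Delta$ and $\theta\Delta\ge c\sqrt R$. The claim follows from (3.7).

On the wall, $\Delta_0=|v_1-d\sigma_{k'}v_2|$ exceeds $8\theta|v_2|$. This implies $\Delta_0\ge c\theta\|v\|\ge c\theta R^2$. Therefore

$$\Delta\ge\Delta_0-CsR\ge\tfrac34\Delta_0\ge4\theta|v_2-2tR|,$$

and (3.7) applies again. □

## 4. Analysis of the active set

We show that the vectors which vanish on $\mathcal P$ and are nearly annihilated by $A$ correspond to the solutions of the link equations. First we pass from amplitudes to vectors.

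**Lemma 4.1.** *Suppose that $|f|\le1$ and that (3.4) holds for every link. Then there is a real vector $\bar u$ on $Q_N$, vanishing on $\mathcal P$, such that $|\bar u|\le4s$ and*

$$\bar u(p_j)=\sum_{k,d}f(j,k,d)\ \ \text{for all } j,\qquad \|A\bar u\|^2+N^{-2}\|\bar u\|^2\le Cs^5/N. \tag{4.1}$$

*Proof.* Let $w=\sum f(j,k,d)\,w_{j,k,d}$. By (3.8), $h*w=0$, $|w|\le4s$, and

$$\sum_{v\in Q_{2N}}w(v)^2\le Cs^2N/\theta=Cs^5N.$$

On the row $v_2=(j+l)R$ the waves $w_{j,k,+1}$ and $w_{l,k,-1}$ coincide. The two beams of a link therefore cancel exactly on its mirror. By Lemma 3.2, $w$ is negligible on $\mathcal P$, and $w(p_j)-\sum_{k,d}f(j,k,d)$ is negligible.

Let $\psi:\mathbb Z^2\to[0,1]$ be $(C/N)$-Lipschitz, equal to one for $\|v\|\le N/2$, and zero outside $Q_N$. Since $h*w=0$,

$$h*(\psi w)(v)=\sum_{v'}h(v')\big(\psi(v-v')-\psi(v)\big)w(v-v').$$

Hence $\psi w$ satisfies the inequality in (4.1). Reset its values on $\mathcal P$ and at the terminals to the required ones. This change has negligible norm and yields $\bar u$. □

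For the converse, let $u$ be any real vector on $Q_N$ that vanishes on $\mathcal P$. For a function $g$ on $\mathbb T^2$ write $\Lambda(g)=\int g\hat u$, so that $\Lambda(e^{iv\cdot\xi})=u(v)$.

If $g$ is $K$-Lipschitz, (2.2) gives $|g|\le\max_Z|g|+CK|a|$. By (2.1),

$$|\Lambda(g)|\le C\big(K+\sqrt N\max_Z|g|\big)\|Au\|. \tag{4.2}$$

Choose $a_0>0$ such that $\nabla a\ne0$ wherever $|a|\le2a_0$. We separate the four beam directions from all others by the cutoffs

$$\chi_{k,d}=\rho(a/a_0)\,\rho\Big(\frac{d\sigma-\sigma_k}{10\theta}\Big),\qquad \chi_0=\rho(a/a_0)-\sum_{k,d}\chi_{k,d},$$

where $\chi_{k,d}=0$ if $\partial_2a=0$. The functions $\chi_{k,d}$ have disjoint supports, on which $|\partial_2a|\ge c$. All five cutoffs are smooth, take values in $[0,1]$, and have derivatives of order $r$ bounded by $O(\theta^{-r})$. They sum to one on $Z$.

The next lemma says that the wall absorbs the directions selected by $\chi_0$.

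**Lemma 4.2.** *If $\|v\|\le R^2$, then $|\Lambda(e^{iv\cdot\xi}\chi_0)|\le CR^3\|Au\|$.*

*Proof.* Put $T=R^3$. Since $|1-e^{iTa}|\le T|a|$,

$$|\Lambda(e^{iv\cdot\xi}\chi_0)|\le T\|Au\|+\sum_{v'}|u(v')|\,\Big|\int\chi_0\,e^{i((v-v')\cdot\xi+Ta(\xi))}\Big|. \tag{4.3}$$

On the support of $\chi_0$ we have $\|\nabla a\|\ge c$ and $|\partial_1a-d\sigma_k\partial_2a|\ge10\theta|\partial_2a|$ for all $k,d$. Consequently

$$|\partial_1a-d\sigma_k\partial_2a|-8\theta|\partial_2a|\ge c\theta,$$

which gives $\operatorname{dist}(T\nabla a,\mathcal K)\ge c\theta T$.

If $u(v')\ne0$, then $v'\in\mathcal K$ or $\|v'\|<R^2$. In both cases $v'-v$ is within $2R^2$ of $\mathcal K$. As $\theta T\ge s^7R^2$, the gradient of the phase in (4.3) has norm at least $c\theta T$. Its higher derivatives are $O(T)$.

By (3.6) with $\nu=\theta$, these integrals are negligible, uniformly in $v'$. Finally $\sum|u(v')|\le CN^2\|Au\|$ by (2.1). □

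**Lemma 4.3.** *Let $u$ be a real vector on $Q_N$ vanishing on $\mathcal P$, and put $E=s^{-5}\sqrt N\,\|Au\|$. There are real amplitudes $f$ such that, for every terminal and every link,*

$$\Big|u(p_j)-\sum_{k,d}f(j,k,d)\Big|\le CE,\qquad |f(j,k,+1)+f(l,k,-1)|\le CE. \tag{4.4}$$

*Proof.* By (3.3), $R^4\|Au\|\le E$. Define

$$f(j,k,d)=\operatorname{Re}\Lambda(e^{ip_j\cdot\xi}\chi_{k,d}).$$

The function $e^{ip_j\cdot\xi}(1-\chi_0-\sum\chi_{k,d})$ vanishes on $Z$ and is $R^2$-Lipschitz. So (4.2) and Lemma 4.2 give the first bound.

For a link $(j,l,k)$ put $D=(l-j)R$ and $y=(j+l)R$, and consider

$$g(\xi)=\rho_{k,20\theta}(\xi_1)\,e^{-iD\omega(\xi_1)}e^{iy\xi_2}=\sum_{r\in\mathbb Z}g_r\,e^{i(r\xi_1+y\xi_2)}.$$

Here $g_r=\overline{W_{k,20\theta}(r,D)}$, so $|g_r|\le1$. If $(r,y)$ is outside the mirror, then $|r-\sigma_kD|>80\theta sR\ge80\theta|D|$. Since $\theta^2sR\ge\sqrt R$, (3.7) shows that the sum of $|g_r|$ over these $r$ is negligible.

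The vector $u$ vanishes on the mirror, so (2.1) gives $|\Lambda(g)|\le C\|Au\|$. The mirror has at most $R$ pixels, and Lemma 4.2 applies at each of them. Hence $|\Lambda(g\chi_0)|\le CR^4\|Au\|$.

It remains to estimate $\Lambda(\tilde g)$, where

$$\tilde g=g(1-\chi_0)-e^{ip_j\cdot\xi}\chi_{k,+1}-e^{ip_l\cdot\xi}\chi_{k,-1}.$$

Let $\xi\in Z$. If all four cutoffs $\chi_{k',d}$ vanish at $\xi$, then $\tilde g(\xi)=0$. Otherwise exactly one $\chi_{k',d}$ is nonzero. Applying Lemma 3.1 ii) to $(\xi_1,d\xi_2)$, we obtain

$$|-\omega'(\xi_1)-\sigma_{k'}|\le20\theta,\qquad \omega(\xi_1)=d\xi_2-\eta\quad\text{for some }\eta\in\mathcal E.$$

If $k'\ne k$, then $g(\xi)=0$ and again $\tilde g(\xi)=0$. If $k'=k$, then

$$g(\xi)=e^{iD\eta}e^{i(y-dD)\xi_2}.$$

The integer $y-dD$ equals $2jR$ for $d=1$ and $2lR$ for $d=-1$. Thus $|\tilde g(\xi)|\le|e^{iD\eta}-1|\le s^{-5}$ by (3.3).

Since $\tilde g$ is $R^2$-Lipschitz, (4.2) yields $|\Lambda(\tilde g)|\le CE$. Combining the three estimates and taking real parts proves the second bound. □

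## 5. Linear programs and iteration counts

An *elementary program* has variables $z_1,z_2,\dots\in[0,1]$, the constant $z_0=0$, and constraints

$$z_\alpha-z_\beta+z_{\alpha'}-z_{\beta'}\ge\gamma, \tag{5.1}$$

with rational $\gamma\in[-2,2]$. Indices may repeat or be zero. A *$\delta$-solution* violates no constraint or bound by more than $\delta$.

This form is general, for the same reason as the difference-average equations of [5, 11]. Consider $Bz\ge r$ with $z\in[0,1]^m$, $|B_{ij}|\le1$ and $|r_i|\le m$. Round $B$ up to multiples of $1/K$, where $K=\lceil2m/\delta\rceil$. This preserves feasibility and changes each row by at most $\delta/2$ on the box.

Let $L$ be the least power of two with $L\ge mK$. Each row is now $L/K$ times a difference of two averages of $L$ entries from $z_0,\dots,z_m$. These averages are computed by binary trees of equations $2y=y'+y''$, and each equation is a pair of constraints (5.1). The size and the loss of accuracy are polynomial in the original dimensions and $1/\delta$. A bound on a linear objective is one more row.

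**Theorem 5.1.** *Assume (A1), (A2) and that $Z$ is curved. Let an elementary program with $m\ge2$ variables and constraints in total be given, together with an integer $1/\delta$ in unary. One can compute in NC an integer $N\le(m/\delta)^C$, a pixel $o_\alpha$ for each variable and, for any given rational $\mu\in[0,N^{-2}]$, a rational vector $b$ with $\|b\|\le N^3$, with the following property.*

*If the program is feasible, then for every $x\ge0$ with $q(x)\le q^*+1/N$, the values $z_\alpha=x(o_\alpha)$ form a $\delta$-solution.*

*Proof.* We first choose the links. Take two copies $\varphi_\alpha,\psi_\alpha$ of each variable, including the index $0$. Replace (5.1) by the row

$$\varphi_\alpha-\varphi_\beta+\psi_{\alpha'}-\psi_{\beta'}\ge\gamma. \tag{5.2}$$

For each $\alpha\ge1$ add four rows of the same form that express

$$\varphi_\alpha-\varphi_0=\psi_\alpha-\psi_0,\qquad 0\le\varphi_\alpha-\varphi_0\le1. \tag{5.3}$$

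Give each row its own terminal. Let $o_\alpha$ be the terminal of the row $\varphi_\alpha-\varphi_0+\psi_0-\psi_0\ge0$.

For every $\alpha\ge0$ take two further terminals, numbered $\alpha^+$ and $\alpha^-$, and the links $(\alpha^+,\alpha^-,k)$ for $k=1,2$. If the row (5.2) has terminal $p_j$, add the links

$$(j,\alpha^-,1),\qquad(\beta^+,j,1),\qquad(j,\alpha'^-,2),\qquad(\beta'^+,j,2).$$

Write $\varphi_\alpha=f(\alpha^+,1,+1)$ and $\psi_\alpha=f(\alpha^+,2,+1)$. The link equations then make $\sum_{k,d}f(j,k,d)$ equal to the left side of (5.2). If they hold with error at most $E'$, this identity holds with error at most $6E'$.

Add unused terminals until their number $s$ exceeds $1/\delta$ and a sufficiently large constant. Section 3 now defines $N$ and $\mathcal P$.

Next we choose the data. Let $x^0$ equal $0$ on $\mathcal P$, $-\gamma$ at the terminal of a row with right-hand side $\gamma$, and $4s$ at every other pixel. Set

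$$b=A(A^TA)^{-1}\big((A^TA+2\mu I)x^0-\mathbf 1_{\mathcal P}\big). \tag{5.4}$$

This vector is computable in NC, and (2.1) gives $\|b\|\le CsN^2\le N^3$. With $u=x-x^0$, the objective $q(x)$ differs by a constant from

$$F(u)=\tfrac12\|Au\|^2+\mu\|u\|^2+\sum_{v\in\mathcal P}u(v).$$

For $x\ge0$ all three terms are nonnegative.

Suppose that $z$ is feasible. Take $\varphi=\psi=z$, extend $f$ along the links, and give unlinked beams amplitude zero. Lemma 4.1 provides $\bar u$ with $x^0+\bar u\ge0$ and $F(\bar u)\le Cs^5/N$. Hence every $x$ as in the statement satisfies $F(u)\le Cs^5/N\le1$.

Let $u'$ be obtained from $u$ by setting its entries on $\mathcal P$ to zero. These entries are nonnegative, so $\|u-u'\|\le F(u)$. Therefore $\|Au'\|\le Cs^{5/2}N^{-1/2}$.

Apply Lemma 4.3 to $u'$. It yields $\varphi,\psi$ such that the value of $u$ at the terminal of each row equals the left side of (5.2) up to $Cs^{-5/2}$. This value is at least $\gamma$, because $x\ge0$. By (5.3), and since $x^0(o_\alpha)=0$, both $\varphi_\alpha-\varphi_0$ and $\psi_\alpha-\psi_0$ equal $x(o_\alpha)$ up to $Cs^{-5/2}$.

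All constraints and bounds thus hold for the values $x(o_\alpha)$ with error at most $Cs^{-5/2}\le1/s\le\delta$. □

The usual encoding of a Boolean circuit as a linear program can double the error at each gate, so it cannot be combined with Theorem 5.1. We use instead the following result of [7]: *every language in P has a public-coin interactive proof whose verifier runs in logarithmic space and polynomial time.* The verifier reads its coins and the prover's messages once. We may take the maximal acceptance probability to be at least $2/3$ on members and at most $1/3$ on nonmembers.

**Theorem 5.2.** *Assume (A1), (A2) and that $Z$ is curved. Then* DEBLUR($h$) *is P-hard, already for $\varepsilon=n^{-4}$. This holds both for $\mu=0$ and for $\mu=N^{-2}$.*

*Proof.* Fix a language in P, a verifier as above and an input. Equip the verifier with a clock bounded by its running time $T$. Its configurations form an acyclic graph of polynomial size, computable in NC. Introduce a variable $z_\alpha\in[0,1]$ for each configuration, and impose:

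- $z_\alpha\ge z_\beta$, if $\beta$ follows $\alpha$ by a deterministic step or by reading a bit from the prover;
- $2z_\alpha\ge z_\beta+z_{\beta'}$, if a coin toss leads from $\alpha$ to $\beta$ or $\beta'$;
- $z_\alpha\ge1$, if $\alpha$ accepts;
- $z_\alpha\le1/3$, if $\alpha$ is initial.

This is an elementary program.

Since the coins are public, the prover knows the current configuration. The maximal acceptance probability $V_\alpha$ is therefore the maximum over the successors at a prover move, and their average at a coin toss. For a nonmember, $z=V$ is feasible.

Conversely, backward induction shows that every $\delta$-solution satisfies $z_\alpha\ge V_\alpha-(T+1)\delta$. For a member this requires $2/3-(T+1)\delta\le1/3+\delta$, which is false for $\delta=1/(3T+7)$.

Apply Theorem 5.1 with this $\delta$ and call DEBLUR($h$) on $b/N^3$ with $\varepsilon=n^{-4}\le N^{-7}$. Multiplying the output by $N^3$ gives $x\ge0$ with $q(x)\le q^*+1/N$. The input is a nonmember exactly when the values $x(o_\alpha)$ form a $\delta$-solution, and this is checked in NC. □

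Call an iterative method *parallelizable* if its states have length polynomial in the input, and its initialization, its iteration map and the extraction of the current iterate are computable in NC. An iteration may solve KKT systems exactly, with any scaling and regularization computed in NC. It may also project, form a Cauchy step, compare model values and round to polynomially many bits. These are the kinds of operations used in [2].

**Corollary 5.3.** *Assume (A1), (A2), that $Z$ is curved, and that P $\ne$ NC. Then no parallelizable method solves every instance of* DEBLUR($h$) *with $\mu=0$ and $\varepsilon=n^{-4}$ in $(\log n)^{O(1)}$ iterations.*

*Proof.* The composition of these iterations would be an NC algorithm, contrary to Theorem 5.2. □

We close with the mean filters. Their zero sets consist of horizontal and vertical lines, and (A2) fails at the crossings. In this case rows and columns of pixels take the place of beams.

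**Proposition 5.4.** *Let $h$ be the $\ell\times\ell$ mean filter, with $\ell\ge3$ odd. Then Theorem 5.1 holds with $\|b\|\le N^4$, and Theorem 5.2 holds with $\varepsilon=n^{-5}$.*

*Proof.* The matrix $A$ is a Kronecker product of two one-dimensional convolutions with simple zeros. The argument of Lemma 2.1 applies to each factor and gives $\|u\|\le CN^2\|Au\|$.

Take $N=s^6$. Call the pixels $(r,0)$ with $0\le r<\ell s$ *cells*, and call $r\bmod\ell$ the class of the cell. A *sum* is a choice of cells $r_0,\dots,r_{\ell-1}$, with $r_t$ in class $t$. For the $j$th sum, $1\le j\le s$, put the pixels $(r_t,j\ell)$ with $t\ge1$ in $\mathcal P$, and call $(r_0,j\ell)$ its terminal.

The polynomial $(\sum_tX^{r_t})(Y^{j\ell}-1)$ is divisible by $(\sum_{t<\ell}X^t)(\sum_{t<\ell}Y^t)$. The quotient has $O(s^2)$ coefficients, all bounded by a constant. So every $u$ vanishing on $\mathcal P$ satisfies

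$$\Big|u(r_0,j\ell)-\sum_tu(r_t,0)\Big|\le Cs\|Au\|. \tag{5.5}$$

Conversely, let cell values $B(r)\in[-1,1]$ be given, with $B(r)=0$ for all other $r$. Let $B_j$ be the $\ell$-periodic function of mean zero with $B_j(r_t)=-B(r_t)$ for $t\ge1$. Define

$$w(v)=B(v_1)\cos(2\pi v_2/\ell)+\sum_jB_j(v_1)\mathbf 1_{\{v_2=j\ell\}}.$$

Then $h*w=0$, $w$ vanishes on $\mathcal P$, and each terminal carries its sum exactly. The function $w$ is bounded by a constant and supported on $O(s)$ lines. The cutoff of Lemma 4.1 therefore gives $\bar u$ with $\|A\bar u\|^2+N^{-2}\|\bar u\|^2\le Cs/N$.

Put one cell of each class in $\mathcal P$, with value zero, so that sums may omit classes. Putting a terminal in $\mathcal P$ turns its sum into a homogeneous equation.

Store $z_\alpha$ in a cell $o_\alpha$ of class $0$. A two-term equation copies a value to another class with the opposite sign. Passing through the classes $0,1,2,0,1,2$ makes both $z_\alpha$ and $-z_\alpha$ available in each of these three classes. Each constraint (5.1), and each bound, then becomes one three-term equation defining $z_\alpha-z_\beta$ and one three-term inequality.

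Define $x^0$ and $b$ as in Theorem 5.1, but with $x^0(o_\alpha)=0$. Then $\|b\|\le CsN^3\le N^4$. Repeating that proof with (5.5) gives errors at most $Cs\sqrt{s/N}\le1/s$. The proof of Theorem 5.2 applies with $b/N^4$ and $n^{-5}\le N^{-9}$. □

Kernels without the symmetry (A1), and other kernels with degenerate zeros, are not classified by these results.
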